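# Best Group Identification with Arbitrarily Many Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear best group identification, each of $N$ groups contains $K$ arms with $D$-dimensional rewards. A group is scored by a weighted sum, over the objectives, of its largest mean in each objective. The learner must find the highest score with confidence $1-\delta$. The known gap-dependent upper and lower bounds differ by a factor $D^2$.

We determine the local minimax sample complexity of this problem, allowing arbitrary dependence between objectives. Our bounds match up to a factor that is polylogarithmic in $N$, $K$ and the inverse gap, and independent of $D$ and $\delta$. The complexity is the sum of an explicit verification cost and an explicit search cost. One efficient algorithm attains it on all instances by randomly discarding objectives as its estimates become finer.

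It follows that the correct factor in the earlier bound is $D$, and that search can cost $\sqrt D$ times as much as verification, but no more. We also show that finding an $\epsilon$-optimal group takes $\Theta(NK\epsilon^{-2}\log(1/\delta))$ samples in the worst case, for every $D$.

## 1 Introduction

In a pure exploration problem, a learner samples the arms of a multi-armed bandit until it can answer a question about their means with prescribed confidence. For scalar Gaussian rewards, the instance-wise cost of finding the best arm is now known up to constants [AKL26, YZZ26]. Much less is known for vector rewards, particularly when there are many objectives and their dependence is unknown.

Shahverdikondori, Badri and Kiyavash [SBK25] introduced *best group identification*, where groups of arms are compared through the best mean they offer in each objective. For the Pareto version, their upper bound depends on the number $D$ of objectives only through a logarithm. For *linear best group identification (LBGI)*, they prove an upper bound of order $D^2\sum_{i,j}\Delta_{i,j}^{-2}$, up to logarithms, where $\Delta_{i,j}$ are arm gaps. Their lower bound has no factor of $D$. This leaves open which quantity governs LBGI, and whether additional objectives make it harder. We answer both questions. Appendix A discusses related work.

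As an example, suppose that each group is a provider's collection of models and each objective is a type of task, weighted by its frequency. The score of a provider is the performance obtained by sending every task to its best model. There may be thousands of task types, so the dependence on $D$ decides whether a guarantee is useful.

### 1.1 Contributions

- We define an explicit complexity $H(\mu,\delta)$. The *Objective Thinning (OT)* algorithm solves LBGI with $\tilde O(H(\mu,\delta))$ expected samples, where the hidden factor involves neither $D$ nor $\delta$ (Theorem 3.3).
- We prove a matching lower bound. Its verification part holds on the given instance. The full bound holds among instances whose gaps are no smaller, apart from one arm per objective on average (Theorem 3.4 and Corollary 3.5).
- We show that $H(\mu,\delta)=O\big(\log(1/\delta)\sum_{i,j}\min\{1/(\Delta_i\Delta_{i,j}),\,D/\Delta_{i,j}^2\}\big)$, where $\Delta_i$ is the gap of group $i$. The first term is dimension-free, and the factor $D$ in the second is necessary. The largest ratio of search cost to verification cost is $\Theta(\sqrt D)$ (Proposition 3.6).
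- We find the worst-case $(\epsilon,\delta)$-PAC complexity up to universal constants. It is the same for any number of objectives as for one (Theorem 4.1).

**Paper Outline.** Section 2 gives the model. Section 3 treats exact identification and Section 4 treats approximate identification. The proofs are in Appendices B and C.

## 2 Problem Setup

We use the model of [SBK25]. There are $N\ge2$ groups of $K$ arms. A pull of arm $(i,j)$ returns a vector with mean $\mu_{i,j}\in[0,1]^D$, independently of earlier pulls. Each coordinate is $1$-sub-Gaussian, and the coordinates may depend on each other arbitrarily. An *environment* specifies the distributions of all arms.

The known positive weights are normalized so that $\sum_d w_d=1$. Define
$$R_i^d=\max_j\mu_{i,j}^d,\qquad F_i=\sum_d w_dR_i^d,\qquad g_{i,j}^d=R_i^d-\mu_{i,j}^d .$$
The group $i^*$ with the largest score $F_i$ is assumed unique. Set $\Delta_i=F_{i^*}-F_i$ for $i\ne i^*$, and $\Delta_{i^*}=\Delta_{\min}=\min_{i\ne i^*}\Delta_i$.

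The arm gaps of [SBK25] are as follows. For $i\neq i^*$, $\Delta_{i,j}$ is the solution $x$ of
$$\sum_d w_d\,[x-g_{i,j}^d]^+=\Delta_i. \tag{1}$$
For the best group, $\Delta_{i^*,j}=\max\{\Delta_{\min},\min_d g^d_{i^*,j}\}$.

An algorithm is *$\delta$-correct* if, in every environment, it stops almost surely and returns $i^*$ with probability at least $1-\delta$. Its total number of pulls is $\tau$, and $\tau_i$ and $\tau_{i,j}$ count the pulls of a group and of an arm. Throughout, $\delta\le1/100$ and
$$\ell=\log(1/\delta),\qquad \Lambda=\log(eNK/\Delta_{\min}).$$
The letters $c$ and $C$ denote positive universal constants.

## 3 Linear Best Group Identification Problem

Fix a group and suppress its index. The *contenders* for objective $d$ at resolution $r$ are
$$\mathcal C^d(r)=\{j:g_j^d\le r\}.$$
For $\alpha\in\{1/2,1\}$ and $a,b>0$, let
$$\rho_\alpha(r;a,b)=\min_{J\subseteq[K],\ |J|\le a}\ \sum_d w_d\min\Big\{1,\frac{|\mathcal C^d(r)\setminus J|}{b}\Big\}^{\alpha}.$$
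Here $J$ represents arms that are examined exhaustively. The sum measures the uncertainty that remains when about $b$ of the other arms are examined at random.

**Definition 3.1 (Complexity).** For $\epsilon>0$ and $\ell\ge1$, the *verification cost* and the *search cost* of a group are
$$V(\epsilon)=\inf\{t\ge K:\ r\,\rho_1(r;tr^2,tr^2)\le\epsilon\ \text{ for all } r>0\},$$
$$S(\epsilon,\ell)=\inf\{T\ge K:\ r\,\rho_{1/2}(r;Tr^2,Tr^2/\ell)\le\epsilon\ \text{ for all } r>0\}.$$
Set $H_i(\epsilon,\ell)=\ell V_i(\epsilon)+S_i(\epsilon,\ell)$ and
$$H(\mu,\delta)=\sum_{i=1}^N H_i\big(\Delta_i,\log(1/\delta)\big).$$

The two exponents reflect two sampling tasks. Detecting a fraction $\eta$ of unexpected arms takes about $1/\eta$ trials. Estimating an unknown fraction to within $\eta$ takes about $1/\eta^2$.

We measure optimality on the following class. It is defined by the gaps alone, without reference to $H$.

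**Definition 3.2 (Local Class).** $\mathcal U(\mu)$ is the set of mean tensors $\mu'$ with a unique best group whose gaps satisfy, for every $i$,
$$\Delta_i'\ge\Delta_i\qquad\text{and}\qquad\sum_d w_d\,\big|\{j:\ g'^{\,d}_{i,j}<g^d_{i,j}\}\big|\le1 .$$

The exception of one arm per objective prevents an algorithm from knowing in advance which arms are best.

### 3.1 Failure of Arm-by-Arm Estimation

Take uniform weights. Let each arm be tied for best in exactly one objective and far from best in the others, with $K/D$ arms per objective. Estimating every contender to accuracy $\Delta$ costs $K/\Delta^2$ pulls. For small $\Delta$, our results give the rate $K/(D\Delta^2)$.

The saving is possible because the score is an average. Once every $R^d$ is known to accuracy $r$, the remaining corrections have size at most $r$. Their average can be estimated from about $(r/\Delta)^2$ random objectives. Only a few objectives therefore need the finest accuracy. The difficulty is to choose them efficiently when they share arms in an unknown, irregular way.

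### 3.2 Objective Thinning Algorithm

Algorithm 1 estimates the score of one group, or reports failure. It keeps a weight $u_d$, an active set $A_d$ and an estimate $y_d$ for each objective. Only *live* objectives, those with $u_d>0$, are processed. We write $\operatorname{clip}_r$ for projection onto $[-r,r]$.

> **Algorithm 1: Score Estimation**
>
> **Input.** A group, $\epsilon\in(0,1]$, $\ell\ge1$ and $t\ge1$.
>
> **Initialization.** Set $L=\lceil\log_2(200/\epsilon)\rceil$, $\xi=\epsilon/(10L)$ and $\beta=\xi/(300KL^2)$. Set $u_d=w_d$, $A_d=[K]$, $y_d=0$ and $\hat F=0$.
>
> **For** $r=1,\frac12,\dots,2^{1-L}$, with $\eta=\xi/r$, $b=tr^2$ and $a=\ell b$:
>
> 1. **Drop.** Set $u_d=0$ whenever $|A_d|>2b$. Fail if the weight removed exceeds $\eta$.
> 2. **Select.** Let $\psi(J)=\sum_d u_d\sqrt{|A_d\setminus J|}$. Start from $J=\emptyset$. While $\psi(J)>\eta\sqrt b$, add the arm that decreases $\psi$ most. Fail if $|J|>6La$.
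> 3. **Thin.** Let $q_d=\min\big\{1,\ \ell u_d\sqrt b\big/\big(\eta\sqrt{|A_d\setminus J|}\big)\big\}$, with $q_d=1$ if $A_d\subseteq J$. Independently for each $d$, replace $u_d$ by $u_d/q_d$ with probability $q_d$, and by $0$ otherwise. Fail if $\sum_du_d>100$.
> 4. **Sample.** Let $p_j=\sum_{d:\,j\in A_d}u_d$ and $k_j=\lceil\ell\min\{1,p_j/\eta\}\rceil$. Fail if $\sum_jk_j>306La$. Otherwise pull arm $j$ exactly $k_j\lceil32r^{-2}\log(2/\beta)\rceil$ times, and let $\hat\mu_j$ be the mean of these new samples.
> 5. **Update.** Let $\hat m_d=\max_{j\in A_d}\hat\mu_j^d$ and $s_d=\operatorname{clip}_{r/2}(\hat m_d-y_d)$. Add $\sum_du_ds_d$ to $\hat F$, and add $s_d$ to $y_d$. Keep in $A_d$ only the arms with $\hat\mu_j^d\ge\hat m_d-r/2$.
>
> **Output.** $\hat F$.

A call uses $O(LK^2D)$ arithmetic operations besides reading its samples. Define its *charge* as $11000\,L^2\,t\,\ell\log(2/\beta)$. By Lemma B.3, the charge bounds its number of pulls.

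> **Algorithm 2: Objective Thinning (OT)**
>
> **For** epochs $n=1,2,\dots$, set $G=[N]$ and $\ell_n=\log(5\cdot4^n/\delta)$. Then, for $\epsilon=\frac12,\frac14,\dots$:
>
> 1. For each $i\in G$, call Algorithm 1 with $(\epsilon,\ell_n,t)$ for $t=1,2,4,\dots$ until it returns a value $\hat F_i$.
> 2. Remove from $G$ each $i$ with $\hat F_i<\max_{i'\in G}\hat F_{i'}-2\epsilon$.
> 3. If $|G|=1$, return the remaining group.
>
> Abandon epoch $n$ just before any call that would bring its total charge above $2^n$. All calls use fresh samples and fresh randomness.

**Theorem 3.3 (Correctness and Upper Bound for Algorithm 2).** *OT is $\delta$-correct. In every environment with means $\mu$,*
$$\mathbb E[\tau]\le C\Lambda^9H(\mu,\delta).$$

### 3.3 Lower Bound

**Theorem 3.4 (LBGI Lower Bound).** *Let $\mu$ have entries in $[0.45,0.55]$, and consider any $\delta$-correct algorithm.*

*(a) Suppose each pull equals $\mu_{i,j}+Z\mathbf 1$ with $Z$ standard Gaussian. Then $\mathbb E[\tau_i]\ge\ell V_i(\Delta_i)/576$ for every $i\ne i^*$.*

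*(b) There is a Gaussian environment, with unit-variance coordinates and means in $\mathcal U(\mu)$, in which $\mathbb E[\tau]\ge c\Lambda^{-2}H(\mu,\delta)$.*

The range restriction only keeps perturbed means inside $[0,1]$. Any instance enters this range under $\mu\mapsto0.45+\mu/10$, which divides all gaps by ten.

By Lemma B.1, $H(\mu',\delta)\le32H(\mu,\delta)$ throughout $\mathcal U(\mu)$. The two theorems therefore match.

**Corollary 3.5 (Local Minimax Complexity).** *For every $\mu$ as in Theorem 3.4,*
$$c\Lambda^{-2}H(\mu,\delta)\ \le\ \inf_{\delta\text{-correct algorithms}}\ \ \sup_{\substack{\text{environments with}\\ \text{means in }\mathcal U(\mu)}}\mathbb E[\tau]\ \le\ C\Lambda^9H(\mu,\delta).$$
*OT attains the upper bound for all $\mu$ simultaneously.*

### 3.4 Dependence on the Number of Objectives

Write $V_i$, $S_i$ and $H_i$ for the values at $\epsilon=\Delta_i$ and $\ell=\log(1/\delta)$.

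**Proposition 3.6.** *Every group of every instance satisfies*
$$H_i\le32\,\ell\sum_j\min\Big\{\frac1{\Delta_i\Delta_{i,j}},\frac D{\Delta_{i,j}^2}\Big\},\qquad S_i\le\min\Big\{\frac K{\Delta_i^2},\ 8\sqrt D\,\ell V_i\Big\}.$$
*Both powers of $D$ are necessary, already for means in $[0.45,0.55]$:*

*(a) For every $D$, some instance has $V_i\ge\frac D8\sum_j\Delta_{i,j}^{-2}=\frac18\sum_j(\Delta_i\Delta_{i,j})^{-1}$ for all $i\neq i^*$.*

*(b) For every square $D\ge9$, some instance with $\Lambda=O(\log D)$ has $S_i\ge\sqrt D\,V_i/16$ for all $i$.*

**Remark 3.7.** The search cost stays bounded as $\delta\to0$, so an asymptotic analysis sees only verification. At constant confidence, part (b) and Theorem 3.4 show that this can underestimate the cost by a factor $\tilde\Omega(\sqrt D)$.

## 4 Approximate Best Group Identification Problem

An algorithm is *$(\epsilon,\delta)$-PAC* if it stops almost surely and, with probability at least $1-\delta$, returns a group with score at least $F_{i^*}-\epsilon$. For this problem, subsampling the objectives removes every extra logarithm.

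**Theorem 4.1 (Minimax Complexity).** *Let $\epsilon\le1/8$. For all $N\geq 2$, $K$, $D$ and $w$, some $(\epsilon,\delta)$-PAC algorithm always uses at most*
$$C\,NK\epsilon^{-2}\log(1/\delta)$$
*pulls. Every $(\epsilon,\delta)$-PAC algorithm uses at least $(N-1)K\log(1/\delta)/(16\epsilon^2)$ pulls in expectation in some environment.*

## 5 Conclusion

We characterized the sample complexity of LBGI for any number of objectives. The characterization holds locally up to logarithmic factors, and in the worst case up to constants.

We have not optimized the powers of $\Lambda$, and the constants are too large for the algorithm to be practical as stated. As in [SBK25], the lower bounds use correlated objectives, so a promise of independence may allow smaller rates. The Pareto version of the problem is not treated here.

# Appendix

## A Discussion on Related Work

**Multi-objective exploration.** The closest work is [SBK25]. We take from it the model, the gaps and the use of fully dependent Gaussian noise in lower bounds. Its lower bound for suboptimal groups moves one arm at a time. Ours moves sets of arms, which reveals the missing factor $D$. The paper [XLJ+26] studies the related problem of selecting a small set of arms to represent many objectives.

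**General identification.** Characteristic times describe the regime $\delta\to0$ [GK16, DS26]. The non-asymptotic bounds of [CGL+17], for scalar Gaussian arms, lose either a polynomial in the number of arms or the logarithm of the number of feasible solutions. In LBGI a score is a maximum over $K^D$ assignments of arms to objectives, so the analogous union bound would cost $D\log K$. Measuring optimality over instances obtained by promoting suboptimal arms is in the spirit of [CL16]. Estimation of an optimal value under scalar linear feedback is studied in [OVE26].

**Techniques.** Using fewer random objectives at finer resolutions is the multilevel Monte Carlo idea [Gil08], which was applied to averages of maxima in [GG19]. The thinning step uses Horvitz–Thompson reweighting, and the elimination steps follow [EMM06]. Our search lower bound compares two frequencies of hidden arms and bounds the information one arm at a time, following the approach of [LV21] to mixtures of coins.

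The new ingredients are the complexity $H$, the allocation of confidence according to each arm's remaining weight, and a greedy decomposition of the contender sets. This decomposition yields either an efficient sampling plan or a hard family of instances.

## B Proofs of Section 3

We use two published inequalities.

- **Bernstein's inequality for martingales [Fre75].** Suppose martingale differences are bounded in absolute value by $h$, and their conditional variances sum to at most $v$. Then their sum is at least $x>0$ with probability at most $\exp(-x^2/(2v+2hx/3))$.
- **Change of measure [KCG16, Lemma 1].** Let $\nu,\nu'$ have mutually absolutely continuous arms, and let $\mathcal E$ be determined at an almost surely finite stopping time. Then
$$\sum_{i,j}\mathbb E_\nu[\tau_{i,j}]\,\mathrm{KL}(\nu_{i,j},\nu'_{i,j})\ge\mathrm{kl}\big(\mathbb P_\nu(\mathcal E),\mathbb P_{\nu'}(\mathcal E)\big),$$
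where $\mathrm{kl}$ is binary relative entropy. Also, $\mathrm{kl}(1-\delta,\delta)\ge\log(1/(2.4\delta))\ge\ell/2$.

**Lemma B.1.** *The costs $V$ and $S$ are nonincreasing in $\epsilon$, and $S$ is nondecreasing in $\ell$. Their defining inequalities hold for all $t>V$ and $T>S$. Moreover:*

1. *For $\lambda\ge1$, we have $V(\epsilon/\lambda)\le\lambda^2V(\epsilon)$, $S(\epsilon/\lambda,\ell)\le\lambda^2S(\epsilon,\ell)$ and $S(\epsilon,\lambda\ell)\le\lambda S(\epsilon,\ell)$.*
2. *We have $1/(4\epsilon^2)\le V(\epsilon)\le S(\epsilon,1)$. If $\epsilon\le1$, then $S(\epsilon,\ell)\le K/\epsilon^2$.*
3. *If $\mu'\in\mathcal U(\mu)$, then $V_i'\le16V_i$ and $H_i'\le32H_i$.*

*Proof.* The function $\rho_\alpha$ is nondecreasing in $r$ and nonincreasing in $a$ and $b$. This gives the opening claims.

(1) We have
$$r\rho_1(r;\lambda^2tr^2,\lambda^2tr^2)\le\lambda^{-1}(\lambda r)\,\rho_1\big(\lambda r;t(\lambda r)^2,t(\lambda r)^2\big),$$
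and the same argument applies to $S$. Multiplying both $T$ and $\ell$ by $\lambda$ increases $a$ and leaves $b$ unchanged.

(2) If $t<1/(4\epsilon^2)$ and $r=2\epsilon$, then $tr^2<1$. Every contender set is nonempty, so $\rho_1=1$ and $t$ is infeasible. The second inequality follows from $\rho_1\le\rho_{1/2}$. For $T=K/\epsilon^2$, the condition is trivial when $r\le\epsilon$, and $J=[K]$ is allowed when $r>\epsilon$.

(3) Let $P_d$ be the set of exceptional arms for objective $d$ in Definition 3.2. Then $\mathcal C'^d(r)\subseteq\mathcal C^d(r)\cup P_d$. Subadditivity and Jensen's inequality give
$$\rho'_\alpha\le\rho_\alpha+\sum_dw_d\sqrt{|P_d|/b}\le\rho_\alpha+b^{-1/2}.$$
By (2), $t>4V_i$ implies $t\ge\Delta_i^{-2}$, and $T>4H_i$ implies $T\ge\ell\Delta_i^{-2}$. In both cases $rb^{-1/2}\le\Delta_i$. Hence $V_i'(2\Delta_i)\le4V_i$ and $S_i'(2\Delta_i,\ell)\le4H_i$. Now apply (1) and $\Delta_i'\ge\Delta_i$. ∎

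**Lemma B.2.** *For nonnegative weights $u_d$ and sets $A_d$, let*
$$\psi(J)=\sum_du_d\sqrt{|A_d\setminus J|},\qquad I_j(J)=\sum_{d:\ j\in A_d\setminus J}\frac{u_d}{\sqrt{|A_d\setminus J|}}.$$
*Then $\psi(J)-\psi(J\cup\{j\})\ge I_j(J)/2$. For every $J^\circ$, we have $\psi(J)-\psi(J\cup J^\circ)\le\sum_{j\in J^\circ}I_j(J)$.*

*Proof.* Use $\sqrt m-\sqrt{m-1}\ge1/(2\sqrt m)$ and $\sqrt m-\sqrt{m-k}\le k/\sqrt m$. ∎

### B.1 Proof of Theorem 3.3

We first show that Algorithm 1 is accurate for every $t$. We then show that it rarely fails when $t$ is large enough.

**Lemma B.3.** *A call of Algorithm 1 uses no more pulls than its charge. The probability that it returns a value with $|\hat F-F|>\epsilon$ is at most $5Le^{-\ell}$.*

*Proof.* Each of the $L$ levels uses at most $306L\,t\ell r^2\cdot33r^{-2}\log(2/\beta)$ pulls. This proves the first claim.

At resolution $r$, define
$$m_d=\max_{j\in A_d}\mu_j^d,\qquad x_d=\operatorname{clip}_r(m_d-y_d),\qquad \Phi=\hat F+\sum_du_dx_d .$$
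Initially $\Phi=F$. If the call returns, the final resolution is $2^{-L}$, so $|\Phi-\hat F|\le100\cdot2^{-L}\le\epsilon/2$. We bound the change of $\Phi$ at each step, conditionally on the past and on reaching that step.

*Dropping* changes $\Phi$ by at most $r\eta=\xi$, unless the call fails.

*Thinning* adds independent centered terms, one for each $d$ with $q_d<1$. Since $|A_d|\le2b$, each term is bounded by
$$\frac{ru_d}{q_d}=\frac{\xi\sqrt{|A_d\setminus J|}}{\ell\sqrt b}\le\frac{\sqrt2\,\xi}\ell .$$
Their variances sum to at most
$$r^2\sum_{d:\,q_d<1}\frac{u_d^2}{q_d}\le \frac{r^2\eta\,\psi(J)}{\ell\sqrt b}\le\frac{\xi^2}{\ell}.$$
By Bernstein's inequality, the change exceeds $2\xi$ in absolute value with probability at most $2e^{-\ell}$.

*Sampling and updating.* Call a live objective *accurate* if $|\hat\mu_j^d-\mu_j^d|\le r/4$ for all $j\in A_d$. For such an objective a best active arm survives, so $m_d$ is unchanged. Also, $|\hat m_d-m_d|\le r/4$.

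For any real $z$ and $|e|\le r/2$, the number $s=\operatorname{clip}_{r/2}(z+e)$ satisfies
$$s+\operatorname{clip}_{r/2}(z-s)=\operatorname{clip}_r(z).$$
Indeed, if $|z|\le r$, then $|z-s|\le r/2$. If $|z|>r$, both terms on the left equal $\operatorname{sign}(z)\,r/2$.

Thus an accurate objective leaves $\Phi$ unchanged when we update and halve $r$. Any other objective changes it by at most $2ru_d$. The total change is at most $2r\sum_jZ_j$, where
$$Z_j=\sum_{d:\ j\in A_d}u_d\,\mathbf 1\{|\hat\mu_j^d-\mu_j^d|>r/4\}.$$

The $Z_j$ are independent because they use different arms. The marginal sub-Gaussian bound gives $\mathbb EZ_j\le p_j\beta^{k_j}$. For $p_j>0$, let $Z_j'=\min\{Z_j,\eta\}$ and $h_j=\min\{p_j,\eta\}$. Then $0\le Z_j'\le h_j$, $\ell h_j/\eta\le k_j$ and $p_j/h_j\le100/\xi$. By convexity,
$$\mathbb E\,e^{\ell Z_j'/\eta}\le1+\frac{\mathbb EZ_j'}{h_j}e^{\ell h_j/\eta}\le1+\frac{100}\xi(e\beta)^{k_j}\le1+\frac1K .$$
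Therefore
$$\mathbb P\Big(\sum_jZ_j\ge\eta\Big)\le\mathbb P\Big(\sum_jZ_j'\ge\eta\Big)\le e^{1-\ell}.$$
Outside this event, the update changes $\Phi$ by at most $2\xi$.

So each level changes $\Phi$ by at most $5\xi$, except with probability at most $(2+e)e^{-\ell}$. Since $5L\xi=\epsilon/2$, the lemma follows. ∎

**Lemma B.4.** *Let $\epsilon'=\epsilon/(1000L^2)$. If $t>4H_i(\epsilon',\ell)/\ell$, a call on group $i$ fails with probability at most $1/10$.*

*Proof.* Set all weights to zero after a failure. Each $u_d$ is then a nonnegative supermartingale starting at $w_d$. In particular, the total weight ever exceeds $100$ with probability at most $1/100$.

Call an objective *spoiled* if it was inaccurate at an earlier level. Each level increases the expected spoiled weight by at most $K\beta$. At the start of any level, this expectation is therefore at most $LK\beta\le\eta/(300L)$. By induction, an unspoiled live objective retains a best arm and has $A_d\subseteq\mathcal C^d(2r)$.

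Fix a level. Apply Definition 3.1 at resolution $2r$, with parameters $t/4$ and $T=t\ell/4$. This gives deterministic sets $J'$ and $J^\circ$, with $|J'|\le b$ and $|J^\circ|\le a$, at which the sums defining $\rho_1$ and $\rho_{1/2}$ are at most $\epsilon'/(2r)=\eta/(200L)$.

Using the weights at the start of the level, define
$$X=\sum_du_d\min\{1,|A_d\setminus J'|/b\},\qquad Y=\sum_du_d\min\{1,|A_d\setminus J^\circ|/b\}^{1/2}.$$
Separating the spoiled objectives gives
$$\mathbb EX,\ \mathbb EY\le\frac{\eta}{200L}+\frac{\eta}{300L}=\frac{\eta}{120L}.$$

*Step 1.* The dropped weight is at most $X$. This step therefore fails with probability at most $1/(120L)$.

*Step 2.* Except with probability $3/(120L)$, we have $Y\le\eta/3$. After dropping, this gives
$$\psi(J^\circ)\le\sqrt{2b}\,Y\le\eta\sqrt b/2.$$
While the loop continues, Lemma B.2 yields $\sum_{j\in J^\circ}I_j(J)\ge\psi(J)/2$. Hence $a\ge1$, and the next greedy step multiplies $\psi$ by at most $1-1/(4a)$.

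Initially $\psi\le100\sqrt{2b}$, so the number of steps is at most $4a\log(100\sqrt2/\xi)+1$. Since $L\ge8$, we have $100\sqrt2/\xi\le7.1L2^L\le e^{5L/4}$. The number of steps is thus at most $6La$.

*Step 4.* With the weights after thinning,
$$\sum_jk_j\le|J|+\sum_{d\text{ live}}|A_d\setminus J|+\ell|J'|+\frac\ell\eta\sum_du_d|A_d\setminus J'| .$$
The second term has expectation at most $a$, by the choice of $q_d$ and the bound $\psi(J)\le\eta\sqrt b$. The third term is at most $a$. The fourth has expectation at most $(2a/\eta)\mathbb EX\le a$. Since $|J|\le6La$, Markov's inequality bounds the probability of failing here by $1/(100L)$.

Summing over the levels, the failure probability is at most $1/100+4/120+1/100<1/10$. ∎

*Proof of Theorem 3.3.* The values of $L$ over the calls of epoch $n$ sum to at most $2^n$. By Lemma B.3, the epoch receives an estimate with error above its $\epsilon$ with probability at most $5\cdot2^ne^{-\ell_n}=\delta2^{-n}$. Accurate estimates never eliminate $i^*$. The total error probability is therefore at most $\delta$.

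Now run epoch $n$ without its charge limit, halting it at the first inaccurate estimate. Let $Q_n$ be its total charge. A suboptimal group is eliminated once $4\epsilon<\Delta_i$. Hence each group $i$, including $i^*$, is estimated only for $\epsilon\ge\Delta_i/8$. There are $O(\Lambda)$ such values, and for each of them $L$ and $\log(2/\beta)$ are $O(\Lambda)$.

By Lemma B.1, the threshold for $t$ in Lemma B.4 is $O(\Lambda^4H_i/\ell)$. Above this threshold, successive calls double in charge and each fails with probability at most $1/10$. One estimate therefore has expected charge $O(\Lambda^7H_i\ell_n/\ell)$. For a universal constant $C_1$,
$$\mathbb EQ_n\le C_1\Lambda^8(\ell_n/\ell)H(\mu,\delta).$$

Let $n_0$ be the first $n$ for which $2^n$ is at least eight times this bound. The same holds for all later $n$, because $2^n/\ell_n$ is increasing. Each epoch $n\ge n_0$ is then abandoned with probability at most $1/8+\delta\le1/4$. Thus $\mathbb E\tau\le3\cdot2^{n_0}$, and the algorithm stops almost surely.

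Finally, Lemma B.1 gives $H(\mu,\delta)\le2NK\ell/\Delta_{\min}^2$. Hence $n_0=O(\Lambda+\log\ell)$ and $\ell_{n_0}/\ell=O(\Lambda)$. By minimality of $n_0$, we obtain $2^{n_0}=O(\Lambda^9H(\mu,\delta))$. ∎

### B.2 Proof of Theorem 3.4

Until the last paragraph, we assume only that the means lie in $[0.35,0.65]$.

**Part (a).** Fix $i\ne i^*$ and suppress its index. Let $n_j=\mathbb E\tau_{i,j}$, $n(P)=\sum_{j\in P}n_j$ and $n=n([K])$. We may assume that $n$ is finite.

Suppose that raising all coordinates of the arms in $P$ by $s\le0.35$ makes this group the unique best. Each changed arm has divergence $s^2/2$, so change of measure gives
$$n(P)\ge\ell/s^2. \tag{2}$$
Taking singletons and $s=0.35$ shows that $n\ge K\ell$.

We claim that $t=36n/\ell$ is feasible for $V(4\Delta)$. Suppose it is infeasible at resolution $r$, and put $b=tr^2$. Then $b<K$, so $r<1/6$. The set $J=\{j:n_j>n/b\}$ has size at most $b$. Therefore
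$$\sum_dw_d\min\{1,|\mathcal C^d(r)\setminus J|/b\}>4\Delta/r .$$

Let $\operatorname{cov}(P)$ be the total weight of objectives with a contender in $P$. Form a random set $P$ by including each arm outside $J$ independently with probability $\min\{1,1/b\}$. Then
$$\mathbb E\operatorname{cov}(P)>4(1-e^{-1})\Delta/r>2\Delta/r,\qquad \mathbb E\,n(P)\le n/b .$$

Each arm of $P$ has $n_j\le n/b$. So $P$ splits into at most $1+n(P)b/n$ parts $P'$, each with $n(P')\le2n/b$. The expected number of parts is at most two, and $\operatorname{cov}$ is subadditive. Hence some set $P'$ has $n(P')\le2n/b$ and $\operatorname{cov}(P')>\Delta/r$.

Raising $P'$ by $2r$ increases the score by more than $\Delta$. But $n(P')\le\ell/(18r^2)$, which contradicts (2). Thus $V(\Delta)\le16V(4\Delta)\le576n/\ell$.

**Part (b).** Set
$$M=1+\log_2K,\qquad\kappa=4\log(1/\Delta_{\min}),\qquad\Gamma=2\cdot10^6M(M+\kappa)=O(\Lambda^2).$$
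Call a suboptimal group *hard* if $S_i\ge20\Gamma\ell V_i$. We construct a prior on $\mathcal U(\mu)$ under which every hard group receives at least $S_i/(5\Gamma)$ pulls in expectation.

*Step 1: a set of objectives on which no arm has large influence.* Fix a hard group and let $T=S_i/5$. Then $T\ge4\Gamma\ell V_i\ge K$, and Lemma B.1 gives $T<S(2\Delta,\ell)$. So there is a resolution $r$ such that, with $a=Tr^2$ and $b=a/\ell$,
$$\rho_{1/2}(r;a,b)>2\Delta/r.$$
This forces $a<K$, and hence $r\le0.1$.

Call $d$ *light* if $|\mathcal C^d(r)|\le b/\Gamma$. Apply the definition of $V_i$ with $t=T/(2\Gamma\ell)>V_i$, for which $tr^2=b/(2\Gamma)$. It shows that the objectives that are not light have total weight at most $\Delta/r$. Therefore
$$\psi(J):=\sum_{d\text{ light}}w_d\sqrt{|\mathcal C^d(r)\setminus J|}>\sqrt b\,\Delta/r\qquad\text{whenever }|J|\le a. \tag{3}$$
In particular, a light objective exists, so $a\ge b\ge\Gamma\geq 1$. Also, $\psi(\emptyset)\le\sqrt b$.

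Some $J$ with $|J|\le a$ satisfies $I_j(J)\le\kappa\psi(J)/a$ for all $j$. Otherwise, by Lemma B.2, we could add $\lfloor a\rfloor\ge a/2$ arms, each multiplying $\psi$ by at most $e^{-\kappa/(2a)}$. This would give $\psi\le\sqrt b\,\Delta_{\min}$, contradicting (3).

Fix such a $J$ and write $B_d=\mathcal C^d(r)\setminus J$. For some power of two $m$, the set $\mathcal D$ of light objectives with $m\le|B_d|<2m$ contributes at least $\psi(J)/M$ to $\psi(J)$. Define
$$W=\sum_{d\in\mathcal D}w_d,\qquad p_j=\sum_{d\in\mathcal D:\ j\in B_d}w_d,\qquad\gamma=\sqrt{\Gamma m/b}\le1,\qquad x=\frac{rW\gamma}{1000}.$$
We have $W\sqrt{2m}\ge\psi(J)/M$ and $p_j\le\sqrt{2m}\,I_j(J)$. Together with (3), these give
$$x\ge\frac{\Delta\sqrt\Gamma}{1000\sqrt2\,M}\ge\Delta,\qquad p_j\le\bar p:=\frac{2mWM\kappa}a=\frac{2\gamma^2WM\kappa}{\Gamma\ell},\qquad\sum_jp_j\le2mW. \tag{4}$$

*Step 2: two priors.* For $z\in\{0,1\}^K$, raise $\mu_j^d$ by $2rz_j$ whenever $d\in\mathcal D$ and $j\in B_d$. The score increases by
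$$f(z)=\sum_{d\in\mathcal D}w_d\max_{j\in B_d}z_j(2r-g_j^d).$$
Under prior $h\in\{0,1\}$, the $z_j$ are independent Bernoulli variables with parameter $\theta_h$, where
$$\theta_0=\frac1{200m},\qquad\theta_1=(1+\gamma)\theta_0.$$

Couple the priors monotonically. For $d\in\mathcal D$, consider the event that $B_d$ contains a raised arm under prior $1$ but none under prior $0$. Its probability is at least $m\gamma\theta_0(1-2m\theta_1)\ge\gamma/250$. On this event the objective gains at least $r$. Thus
$$\mathbb E_1f-\mathbb E_0f\ge4x.$$

Under either prior, the $j$-th Doob martingale difference of $f$ is bounded by $2rp_j$. Its conditional variance is at most $\theta_1(2rp_j)^2$. By (4), these variances sum to at most $0.08\,r^2\bar pW$. Bernstein's inequality therefore bounds the probability of each one-sided deviation of size $x$ by
$$\exp\Big(-\frac{x^2}{r^2\bar pW}\Big)=\exp\Big(-\frac{\Gamma\ell}{2\cdot10^6M\kappa}\Big)\le\delta. \tag{5}$$

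Now lower every mean in the group by the constant $\mathbb E_0f+x\le0.21$. All means remain in $[0,1]$.

The noise of arm $j$ consists of two independent standard Gaussians. One is added to all coordinates that $z_j$ affects, and the other to all remaining coordinates. One pull then has divergence at most $2r^2$ between $z_j=0$ and $z_j=1$.

Call $z$ *admissible* if
$$f(z)\le\mathbb E_0f+x\qquad\text{and}\qquad\sum_jp_jz_j\le1.$$
Under prior $0$, this has probability at least $0.98$, by (4), (5) and Markov's inequality. For admissible $z$, the score has not increased. Only raised entries can have smaller gaps, so the group satisfies Definition 3.2.

Under prior $1$, with probability at least $1-\delta$, the new score is at least $F_i+2x>F_{i^*}$.

Let $\Pi$ draw the hard groups independently, each from its prior $0$ conditioned on admissibility. The other groups keep their means and have any fixed unit-variance Gaussian noise. Then $\Pi$ is supported on $\mathcal U(\mu)$, and its best group is always $i^*$.

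*Step 3: the information bound.* Fix a hard group $i$ and put $B=10\,\mathbb E_\Pi\tau_i$, which we may assume finite. Let $\mathcal E$ be the event that the algorithm returns $i^*$ within a fixed horizon, using at most $B$ pulls of group $i$. For a large enough horizon, $\mathbb P_\Pi(\mathcal E)\ge0.88$.

Stop the transcript at this horizon, at termination, or just before the limit $B$ would be exceeded. Let $P_h$ be its law when group $i$ follows the unconditioned prior $h$ and the other groups follow $\Pi$. Then $P_0(\mathcal E)\ge0.86$ and $P_1(\mathcal E)\le2\delta$. By data processing,$$\mathrm{KL}(P_0,P_1)\ge0.86\log\frac1{2\delta}-\log2\ge\ell/2. \tag{6}$$

Let $\lambda_j$ be the likelihood ratio of the samples of arm $j$ under $z_j=1$ against $z_j=0$. Up to a factor independent of $h$, the density of $P_h$ is $\prod_j(1-\theta_h+\theta_h\lambda_j)$. Consequently,
$$\mathrm{KL}(P_0,P_1)=\sum_j\mathrm{KL}(P_0,P^{(j)}),$$
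where $P^{(j)}$ changes only the parameter of $z_j$ to $\theta_1$.

Let $Q_0$ and $Q_1$ be $P_0$ conditioned on $z_j=0$ and on $z_j=1$. Bounding KL by $\chi^2$ and using $\theta_1\le1/2$, we get
$$\mathrm{KL}(P_0,P^{(j)})\le\frac{(\theta_1-\theta_0)^2}{\theta_1}\int\frac{(dQ_1-dQ_0)^2}{dQ_0+dQ_1}\le2\gamma^2\theta_0\,\mathrm{KL}(Q_0,Q_1).$$
The last step holds because the integral is at most $2\int(\sqrt{dQ_1}-\sqrt{dQ_0})^2\le2\,\mathrm{KL}(Q_0,Q_1)$. By the chain rule,
$$\mathrm{KL}(Q_0,Q_1)\le2r^2\,\mathbb E_{Q_0}\tau_{i,j}\le4r^2\,\mathbb E_{P_0}\tau_{i,j}.$$
The stopped counts sum to at most $B$, so
$$\mathrm{KL}(P_0,P_1)\le8\gamma^2\theta_0r^2B=\frac{\Gamma\ell B}{25T}.$$
Comparing with (6) gives $\mathbb E_\Pi\tau_i\ge T/\Gamma=S_i/(5\Gamma)$.

*Step 4: summing over groups.* Some environment in the support of $\Pi$ has $\mathbb E\tau\ge\sum_{i\text{ hard}}S_i/(5\Gamma)$. The environment of part (a) has $\mathbb E\tau\ge\sum_{i\ne i^*}\ell V_i/576$. Every suboptimal group that is not hard has $S_i<20\Gamma\ell V_i$. One of the two environments therefore satisfies
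$$\mathbb E\tau\ge\frac c\Gamma\sum_{i\ne i^*}H_i. \tag{7}$$

It remains to include $H_{i^*}$. Let $\mu$ have entries in $[0.45,0.55]$, and let $i_2$ be a runner-up. Lower group $i^*$ by $\Delta_{\min}$ and raise group $i_2$ by $\Delta_{\min}$. The new means lie in $[0.35,0.65]$, and every $\Delta_i$ and $g_{i,j}^d$ is unchanged. The local class is therefore the same, and (7) also holds with $i_2$ in place of $i^*$. The two sums add up to at least $H(\mu,\delta)$, which completes the proof. ∎

### B.3 Proof of Proposition 3.6

We suppress the group index. For sets $B_d$ and $p_j=\sum_{d:\,j\in B_d}w_d$, the Cauchy–Schwarz inequality gives
$$\sum_dw_d\sqrt{|B_d|}\le\min\Big\{\Big(\sum_jp_j\Big)^{1/2},\ \Big(D\sum_jp_j^2\Big)^{1/2}\Big\}. \tag{8}$$
The second bound uses $\sum_dw_d^2|B_d|\le\sum_jp_j^2$.

*The gap bound.* Let $x_j$ solve (1). Then $\Delta\le x_j\le2$, and $x_j\ge\Delta_{i,j}$ also for the best group. It suffices to prove the bound with $x_j$ in place of $\Delta_{i,j}$. Put
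$$\Sigma=\sum_j\min\{1/(\Delta x_j),\,D/x_j^2\}\ \ge\ \sum_jx_j^{-2},\qquad T=16\Sigma\ge K.$$

At resolution $r$, the set $J=\{j:x_j\le2r\}$ has size at most $Tr^2$. Let $B_d=\mathcal C^d(r)\setminus J$. Equation (1) gives $p_j\le2\Delta/x_j$. Split the arms according to which term attains the minimum in $\Sigma$, and apply (8) to each part. This yields
$$r\rho_{1/2}(r;Tr^2,Tr^2)\le\frac{(\sqrt2+2)\Delta\sqrt\Sigma}{\sqrt T}\le\Delta .$$
Thus $S(\Delta,1)\le16\Sigma$. By Lemma B.1, $H_i\le2\ell S(\Delta,1)\le32\ell\Sigma$.

*The search bound.* Lemma B.1 gives $S_i\le K/\Delta^2$. For the other bound, take $t>V$ and $r>0$, and put $b=tr^2$, $\eta=\Delta/r$ and $\lambda=\sqrt D$. Let $J'$ attain $\rho_1(r;b,b)\le\eta$.

Objectives with more than $b$ contenders outside $J'$ have total weight at most $\eta$. For the other objectives let $B_d=\mathcal C^d(r)\setminus J'$, so that $\sum_jp_j\le\eta b$. Add to $J'$ all arms with $p_j>\eta/\lambda$. The resulting set has size at most $2\lambda b$, and the remaining arms satisfy $\sum_jp_j^2\le\eta^2b/\lambda$. By (8),
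$$\rho_{1/2}(r;2\lambda b,2\lambda b)\le\eta+\eta/\sqrt2\le2\eta.$$
Hence $S(2\Delta,1)\le2\sqrt D\,V$, and Lemma B.1 gives $S_i\le8\sqrt D\,\ell V_i$.

*Examples.* In both examples there are two groups with identical tables of gaps. Their maxima are $1/2$ and $1/2+\Delta$ in every objective. The weights are uniform, and all unspecified gaps equal $1/20$.

(a) Let $D$ divide $K$ and let $D\Delta\le1/20$. Each arm has gap zero in exactly one objective, with $K/D$ arms per objective. Equation (1) gives $\Delta_{i,j}=D\Delta$. If $t\le K/(8D\Delta^2)$ and $r=2\Delta$, then $b=tr^2\le K/(2D)$. Every objective keeps at least $b$ contenders outside $J$, so $\rho_1=1$ and $t$ is infeasible. Thus $V\ge K/(8D\Delta^2)$, as claimed.

(b) Let $D=m^2$ with $m\ge3$, and take $K=mD+1$ and $\Delta=1/(20\sqrt K)$. One arm has gap zero in every objective. Each objective also has $m$ private arms with gap $m\Delta$.

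The value $t=\Delta^{-2}$ is feasible for $V$. The case $r\le\Delta$ is trivial, and for $r\ge1/20$ we may take $J=[K]$. For the remaining $r$, let $J$ consist of the common best arm. Then $\rho_1=0$ if $r<m\Delta$, and otherwise $r\rho_1\le m/(tr)\le\Delta$.

Now take $T=m/(16\Delta^2)$ and $r=m\Delta$, so that $Tr^2=mD/16$. After removing this many arms, at least $7/8$ of the objectives keep at least $m/2$ contenders. Hence
$$\rho_{1/2}(r;Tr^2,Tr^2)\ge\frac78\cdot\frac{\sqrt8}m>\frac\Delta r.$$
Therefore $S_i\ge S(\Delta,1)\ge T\ge\sqrt D\,V_i/16$. ∎

## C Proofs of Section 4

We use the observation behind median elimination [EMM06]. Suppose each of $k$ candidates has an estimate whose error exceeds $x/2$ with probability at most $p$. Keep the $k'$ candidates with the largest estimates. Then
$$\mathbb P(\text{the best value falls by more than }x)\le p\,(1+k/k'). \tag{9}$$
Indeed, either the best candidate is underestimated, or at least $k'$ candidates are overestimated. Markov's inequality bounds the probability of the second event.

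**Lemma C.1.** *Given at most $m$ objectives in one group and $r\le1$, all their maxima can be estimated to within $r$, with probability at least $1-\beta$, using $O(Kr^{-2}\log(2m/\beta))$ pulls.*

*Proof.* In round $t$, each objective holds $k_t=\lceil K/(4m)^{t-1}\rceil$ candidate arms. While $k_t\ge2$, sample the union of these sets. Apply (9) to each objective with
$$k'=k_{t+1},\qquad x=\frac r6\Big(\frac34\Big)^t,\qquad p=\frac{\beta2^{-t}}{10m^2}.$$
Except with probability $\beta/2$, every objective loses at most $r/2$ in total.

The union has $K$ arms in the first round and at most $2K/4^{t-1}$ arms afterwards. Each of them needs $O\big((16/9)^tr^{-2}(t+\log(m/\beta))\big)$ pulls. Summing over $t$ gives the stated order. Finally, estimate the surviving arms to within $r/2$ in their objectives, with total failure probability $\beta/2$. This has the same order of cost. ∎

**Lemma C.2.** *For $\epsilon\le1$, the score of a group can be estimated to within $\epsilon$, with probability at least $0.85$, using $O(K/\epsilon^2)$ pulls.*

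*Proof.* Let $r_0\in(\epsilon/4,\epsilon/2]$ be a power of two. Let $r_s=2^sr_0$ for $0\le s\le\bar s$, where $r_{\bar s}=1$. Start from $w^{(\bar s)}=w$ and $Y_{\bar s}=0$.

For $s=\bar s-1,\dots,0$, draw $m_s=5000\cdot8^s$ objectives independently from $w^{(s+1)}$, and let $w^{(s)}$ be their empirical distribution. Estimate their maxima by Lemma C.1, with accuracy $r_s$ and $\beta=2^{-s}/40$, and call the estimates $Y_s$. Return
$$\hat F=\sum_{s<\bar s}\langle w^{(s)},Y_s-Y_{s+1}\rangle.$$
The number of pulls is $O\big(Kr_0^{-2}\sum_s4^{-s}(s+1)\big)=O(K/\epsilon^2)$.

Put $e_s=\langle w^{(s)}-w^{(s+1)},R-Y_{s+1}\rangle$. Telescoping gives
$$\hat F-F=\sum_se_s-\langle w^{(0)},R-Y_0\rangle .$$
Given the past, if $Y_{s+1}$ is accurate, then $e_s$ is centered with variance at most $r_{s+1}^2/m_s$. Moreover, $\sum_sr_{s+1}/\sqrt{m_s}<r_0/10$. All estimates are accurate except with probability $1/20$. By Markov's inequality, $|\hat F-F|\le2r_0\le\epsilon$ with probability at least $0.85$. ∎

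*Proof of Theorem 4.1.* Taking a median of $O(\log(1/p))$ independent runs of Lemma C.2 reduces its failure probability to $p$. Halve the set of groups repeatedly, applying (9) in round $t$ with
$$x=\frac\epsilon3\Big(\frac34\Big)^t,\qquad p=\frac{\delta2^{-t}}3.$$
The total loss is at most $\epsilon$ with probability at least $1-\delta$. The number of pulls is at most
$$C\sum_{t\ge1}\frac N{2^t}\cdot\frac K{\epsilon^2}\Big(\frac{16}9\Big)^t(t+\ell)=O\Big(\frac{NK\ell}{\epsilon^2}\Big).$$

For the lower bound, give group $1$ all means equal to $1/2+2\epsilon$, and give every other group all means equal to $1/2$. Use the noise of Theorem 3.4(a). Group $1$ is then the only acceptable answer.

Raising any single arm of another group by $4\epsilon$ makes that group the only acceptable answer. By change of measure, each of these $(N-1)K$ arms is pulled at least $\ell/(16\epsilon^2)$ times in expectation. ∎
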